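# A Minimax Theorem for the Rayleigh Quotient and the Trace Ratio: Two Extra Random Dimensions Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trace ratio of a matrix pair $(A,B)$, with $B$ positive definite, on $\ell$-dimensional subspaces of $\mathbb R^n$. For $\ell=1$ this is the Rayleigh quotient $x^TAx/x^TBx$. When $(A,B)$ ranges over a convex compact set, the minimax equality is known to fail. We show that it is restored if the designer draws a random subspace of dimension $\ell+2\le n$, unseen by the adversary, and optimizes within it once the model is known. Dimension $\ell+1$ is not enough in general. For $\ell=1$ and positive semidefinite $A$, the sharp dimension-free fractions of the min-max value guaranteed in expectation by one and two dimensions are $0.680\ldots$ and $0.95\ldots$, and larger approximation factors are NP-hard to achieve. In the same setting we find the sharp bound on the probability of falling below any fraction of the min-max value. It is given by Hotelling's distribution.

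**Key words.** minimax theorem, Rayleigh quotient, trace ratio, robust optimization, randomized rounding

**AMS subject classifications.** 90C47, 90C22, 90C32, 60E15

## 1. Introduction

Our subject is the trace ratio

$$f(L,A,B)=\frac{\operatorname{Tr}(AP_L)}{\operatorname{Tr}(BP_L)},\tag{1}$$

where $P_L$ is the orthogonal projector onto a subspace $L\subset\mathbb R^n$ of dimension $\ell<n$. The *model* $(A,B)$ lies in a nonempty convex compact set $\mathcal U\subset\mathbb S^n\times\mathbb S^n_{++}$. Here $\mathbb S^n$ and $\mathbb S^n_{++}$ are the symmetric and the positive definite matrices. If $L$ is spanned by one vector $x$, then $f=x^TAx/x^TBx$.

Kim and Boyd [8] proved that the game with payoff $x^Ta/\sqrt{x^TBx}$ has a saddle point when $(a,B)$ ranges over a convex compact set and some $x$ keeps the numerator positive. Thus a filter fixed in advance has the same worst-case performance as a filter tuned to the model. They close by noting, with a reference to [12], that this fails for the Rayleigh quotient.

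The failure can be total. Let $B=I$, and let $A\succeq0$ have trace $n$. A tuned filter always achieves at least $1$, yet any fixed proper subspace lies in the null space of some admissible $A$. We ask how many dimensions must be left open for tuning if the designer may randomize.

**The game and its two values.** The designer draws a $k$-dimensional subspace $V$ from a distribution $\mu$. The adversary knows $\mu$, but not $V$, and picks a model. The designer then receives

$$F(V,A,B)=\max_{L\subseteq V,\ \dim L=\ell}f(L,A,B),$$

which requires only the $k\times k$ compressions of $A$ and $B$ to $V$. The max-min and min-max values are

$$d_k^\star=\max_\mu\min_{(A,B)\in\mathcal U}\mathbf E_\mu F(V,A,B),\qquad p^\star=\min_{(A,B)\in\mathcal U}F(\mathbb R^n,A,B).\tag{2}$$

The extrema are attained, by continuity of $F$ and weak compactness. Clearly $d_\ell^\star\le d_{\ell+1}^\star\le\cdots\le d_n^\star=p^\star$.

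**Minimax properties.** We begin with a standard dual description of $p^\star$. Let
$$\mathcal Y=\{Y\mid 0\preceq Y\preceq I,\ \operatorname{Tr}Y=\ell\}.$$

**Proposition 1.** *We have*

$$p^\star=\max_{Y\in\mathcal Y}\ \min_{(A,B)\in\mathcal U}\frac{\operatorname{Tr}(AY)}{\operatorname{Tr}(BY)}.\tag{3}$$

All proofs are in the appendix. We write $Y^\star$ for a solution of (3). It determines a ratio of expectations, whereas (2) asks for an expected ratio. Two extra dimensions close the gap between them.

**Theorem 1.** *Let $\ell+2\le k\le n$. Then $d_k^\star=p^\star$. Consequently, solutions $\mu^\star$ and $(A^\star,B^\star)$ of the two problems in (2) form a saddle point:*

$$\mathbf E_\mu F(V,A^\star,B^\star)\le p^\star\le \mathbf E_{\mu^\star}F(V,A,B)\qquad\forall\mu,\quad\forall(A,B)\in\mathcal U.$$

*For every $\ell$ and $n\ge\ell+2$ there is a set $\mathcal U$, with $A\succeq0$ throughout, for which $d^\star_{\ell+1}<p^\star$. For Hermitian matrices and subspaces of $\mathbb C^n$, the same statements hold with $\ell+1$ and $\ell$ in place of $\ell+2$ and $\ell+1$.*

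So the Rayleigh quotient needs three real filters, or two complex ones, whatever the dimension or the uncertainty set.

**Sharp guarantees for the Rayleigh quotient.** For $\ell=1$ we can say what smaller subspaces achieve, and how the payoff fluctuates. Define

$$\phi_\beta(s)=\frac{s}{\beta s+1-\beta},\qquad c_k=\min_{0\le\beta\le1}\mathbf E\,\phi_\beta(\chi_k^2),\qquad T_{k,n}=(n-1)\frac{\chi_k^2}{\chi_{n-k}^2},$$

where the chi-square variables are independent. The last variable has Hotelling's $T^2$ distribution. Numerically, $c_1\approx0.680$ and $c_2\approx0.956$, while $c_k=1$ for $k\ge3$.

**Theorem 2.** *Let $\ell=1$ and $1\le k<n$, and suppose that $A\succeq0$ throughout $\mathcal U$. Let $V$ be spanned by $k$ independent $\mathcal N(0,Y^\star)$ vectors, and enlarged to dimension $k$ if necessary. For every $(A,B)\in\mathcal U$ and $0<t\le1$,*

$$\mathbf E\,F(V,A,B)\ge c_kp^\star,\tag{4}$$

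$$\mathbf{Prob}\big(F(V,A,B)<tp^\star\big)\le\mathbf{Prob}(T_{k,n}<t)\le\mathbf{Prob}(\chi_k^2<t).\tag{5}$$

*No method of choosing a random $k$-dimensional subspace guarantees, for all such $\mathcal U$, a larger constant in (4) independent of $n$. Nor does any method improve the first bound in (5), for any $k$, $n$, and $t$.*

The case $k=t=1$ of (5) is known. He, Luo, Nie, and Zhang [7] showed that a Gaussian quadratic form reaches its mean with probability more than $3/100$. The sharp value is contained in Paindaveine and Van Bever [11, Theorem 3.5]. Our argument covers every $k$.

**Computational results.** Problem (3) is quasi-concave. If $\mathcal U$ is the convex hull of finitely many pairs, it is solved by bisection over semidefinite programs. For $\ell=1$ this gives $d_k^\star$ when $k\ge3$. When $k\le2$ and $A\succeq0$, it gives $d_k^\star$ within the factor $c_k$, and that factor is optimal unless P = NP.

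**Theorem 3.** *Fix $\ell=1$, $k\in\{1,2\}$, and $0<\epsilon<1-c_k$. Let $\mathcal U$ be the convex hull of a list of rational pairs with $A\succeq0$ and $B\succ0$. It is NP-hard to distinguish $d_k^\star\ge1$ from $d_k^\star\le c_k+\epsilon$.*

The reduction adapts those of Guruswami, Raghavendra, Saket, and Wu [5] and Briët, Regev, and Saket [1].

**Outline.** Section 2 constructs the strategy behind Theorem 1. Sections 3 and 4 interpret the results for discriminant analysis and filtering, and compare them with earlier work there. Section 5 concludes.

## 2. A probabilistic construction

### 2.1. Why three filters

Let $\ell=1$ and $B=\operatorname{diag}(b)$. If $x$ has the standard Gaussian density reweighted by $x^TBx/\operatorname{Tr}B$, the weight cancels the denominator:

$$\mathbf E\,\frac{x^TAx}{x^TBx}=\frac{\operatorname{Tr}A}{\operatorname{Tr}B}.$$

This law depends on $B$, which the designer does not know when drawing $V$. However, it is a mixture of laws reweighted by a single $x_i^2$, and that reweighting turns the $\chi_1^2$ variable $x_i^2$ into a $\chi_3^2$ variable.

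Now let $G$ be an $n\times3$ standard Gaussian matrix with rows $g_i^T$. The vector $Gg_i/\|g_i\|$ has exactly the $i$th reweighted law, up to sign. One three-dimensional subspace therefore contains a suitable vector for every $B$.

The threshold reflects the fact that $\mathbf E[1/\chi_k^2]$ is finite only for $k\ge3$. A similar inverse moment explains the oversampling by two in randomized low-rank approximation [6].

### 2.2. Unbiased rounding of a trace ratio

Let $s_\ell$ be the $\ell$th elementary symmetric polynomial. For $\Sigma\succ0$ with eigenvalues $\sigma_i$, let $Y(\Sigma)$ have the same eigenvectors and the eigenvalues
$$\sigma_i\,\partial_i\log s_\ell(\sigma).$$
For $\ell=1$ this is $\Sigma/\operatorname{Tr}\Sigma$. We write $Z_S$ for the rows of a matrix $Z$ indexed by $S$.

**Proposition 2.** *Let $n\ge\ell+2$, and let $Z\in\mathbb R^{n\times(\ell+2)}$ have independent $\mathcal N(0,\Sigma)$ columns. Given $B\succ0$, use orthonormal coordinates in which $B=\operatorname{diag}(b)$. Independently of $Z$, draw an index set $S$ of size $\ell$ with probability proportional to $\big(\sum_{i\in S}b_i\big)\det\Sigma_{SS}$. Then $L=\operatorname{range}(ZZ_S^T)$ satisfies*

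$$\mathbf E\,f(L,A,B)=\frac{\operatorname{Tr}(AY(\Sigma))}{\operatorname{Tr}(BY(\Sigma))}\qquad\forall A\in\mathbb S^n.\tag{6}$$

*Every $Y\in\mathcal Y$ with eigenvalues in $(0,1)$ equals $Y(\Sigma)$ for some $\Sigma\succ0$.*

Two ingredients are borrowed. Reweighting a Wishart law by the determinant adds two degrees of freedom, a fact that Dereziński, Warmuth, and Hsu [4] used for unbiased regression. The parametrization of $Y$ is that of maximum entropy sampling [3].

## 3. Robust multiclass discriminant analysis

With $A$ the between-class scatter and $B$ the within-class scatter, (1) is a standard criterion for choosing $\ell$ discriminants [10]. Suppose that the scatter matrices are known only to lie in $\mathcal U$. By Theorem 1, it suffices to record $\ell+2$ random linear features and fit the discriminants afterward. The worst-case expected criterion equals the worst-case criterion with all $n$ variables recorded. The number of classes plays no role.

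Zhang and Yeung [16] use a semidefinite relaxation for worst-case discriminant analysis. Theorem 1 shows that a relaxation of the form (3) is the exact value of a design problem.

The unconstrained case of [8] also fits this framework. Given a convex compact set of pairs $(a,B)$ with $a\ne0$, let $\mathcal U$ consist of the pairs $(A,B)$ with $aa^T\preceq A\preceq\rho I$ for one of them, where $\rho$ is large. This set is convex. The theorem of [8] says that $Y^\star$ can be taken of rank one, so no randomization is needed.

## 4. Robust filtering for signals of general rank

### 4.1. Random filter banks

Let $A$ be the signal covariance and $B$ the covariance of interference and noise. The Rayleigh quotient is then the output signal to interference plus noise ratio (SINR). The subspace $V$ is a bank of $k$ filters followed by an adaptive combiner. For complex arrays, Theorem 1 says that two random beams match a fully adaptive array in worst-case mean SINR.

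The closest earlier guarantees concern multicast beamforming, where a relaxation like (3) is rounded subject to power constraints. With $m$ users and a fixed number of constraints, one fixed beam retains a fraction $\Omega(1/m)$ of the relaxed value [2]. A two-beam Alamouti scheme retains $\Omega(1/\sqrt m)$ [15].

Drawing time-varying Gaussian beams from the relaxed solution is an idea of Wu, Ma, and So [14]. With interference, it loses at most $0.8317$ bits in rate [13], where the interference is averaged before the ratio is formed. In our setting the ratio is formed for each draw, and the adaptive combiner removes the loss altogether.

### 4.2. An extremal example

For a unit vector $u\in\mathbb R^n$ and $0<\beta<1$, let

$$A_u=n\,uu^T,\qquad B_u=\beta n\,uu^T+(1-\beta)\frac{n}{n-1}(I-uu^T),$$

and let $\mathcal U$ be the convex hull of these pairs. All the matrices have trace $n$, and their average over $u$ is $(I,I)$. Hence $p^\star=1$.

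For any $V$ of dimension $k<n$, putting $z=\|P_Vu\|^2$ gives

$$F(V,A_u,B_u)=\phi_\beta\Big((n-1)\frac{z}{1-z}\Big).\tag{7}$$

If $u$ is uniformly distributed, the right-hand side has the law of $\phi_\beta(T_{k,n})$, whatever $V$ is. This example shows that the entries of Table 1 cannot be improved.

*Table 1. Sharp dimension-free guarantees for $k$ real filters, with $A\succeq0$.*

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mean SINR, as a fraction of $p^\star$ | 0.680 | 0.956 | 1 | 1 |
| Probability of reaching $p^\star$ | 0.317 | 0.607 | 0.801 | 0.910 |

## 5. Conclusions

The minimax theorem of [8] has an exact counterpart for the Rayleigh quotient and the trace ratio, at the price of randomization and two extra dimensions. For the real Rayleigh quotient, the same threshold separates a tractable game from an NP-hard one. We have not determined the sharp constants for $\ell\ge2$ and $k\le\ell+1$. Nor have we treated the cone constraints on the design that [8] allows.

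## Appendix A. Proofs

### A.1. Proof of Proposition 1

The set $\mathcal Y$ is the convex hull of the rank-$\ell$ projectors. Hence $t\le p^\star$ if and only if

$$\min_{(A,B)\in\mathcal U}\ \max_{Y\in\mathcal Y}\operatorname{Tr}\big((A-tB)Y\big)\ge0.$$

The payoff is bilinear and both sets are convex and compact, so we may exchange the minimum and the maximum. The resulting inequality says that $t$ is at most the right-hand side of (3). ∎

### A.2. Proof of Proposition 2

Let $X\in\mathbb R^{n\times\ell}$ have independent $\mathcal N(0,\Sigma)$ columns. We first show that, for fixed $S$ and bounded measurable $h$,

$$\mathbf E\,h\big(\operatorname{range}(ZZ_S^T)\big)=\frac{\mathbf E\big[(\det X_S)^2\,h(\operatorname{range}X)\big]}{\ell!\,\det\Sigma_{SS}}.\tag{8}$$

By Gaussian regression, $Z_{S^c}=KZ_S+N$. Here $K$ is deterministic, and $N$ is independent of $Z_S$ with independent $\mathcal N(0,\Gamma)$ columns. Both $K$ and $\Gamma$ depend only on $\Sigma$ and $S$.

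Put $W=Z_SZ_S^T$. The range of $ZZ_S^T$ is the graph, over the coordinates $S$, of the matrix

$$K+NZ_S^TW^{-1}.$$

Given $Z_S$, this matrix is Gaussian with mean $K$ and covariance $\Gamma\otimes W^{-1}$. The same description applies to $\operatorname{range}X=\operatorname{range}(XX_S^T)$, with $W=X_SX_S^T$.

The two cases differ only in the law of $W$. It is Wishart with $\nu=\ell+2$ or $\nu=\ell$ degrees of freedom, and its density is proportional to

$$(\det W)^{(\nu-\ell-1)/2}\exp\big(-\tfrac12\operatorname{Tr}(\Sigma_{SS}^{-1}W)\big).$$

Multiplying by $\det W=(\det X_S)^2$ raises $\nu$ by two. Since $\mathbf E(\det X_S)^2=\ell!\det\Sigma_{SS}$, this proves (8).

For symmetric $C$, define

$$\Delta_C=\frac{d}{d\epsilon}\det\big(X^T(I+\epsilon C)X\big)\Big|_{\epsilon=0}=\det(X^TX)\operatorname{Tr}(CP_{\operatorname{range}X}).$$

Thus $f(\operatorname{range}X,A,B)=\Delta_A/\Delta_B$. The Cauchy–Binet formula gives

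$$\Delta_B=\sum_{|S|=\ell}\Big(\sum_{i\in S}b_i\Big)(\det X_S)^2.$$

Averaging (8) over $S$ therefore yields $\mathbf E\,h(L)=\mathbf E[\Delta_B\,h(\operatorname{range}X)]/\mathbf E\Delta_B$. In particular,

$$\mathbf E f(L,A,B)=\mathbf E\Delta_A/\mathbf E\Delta_B.$$

For small $\epsilon$, Cauchy–Binet also shows that $\mathbf E\det(X^T(I+\epsilon C)X)$ is $\ell!$ times the sum of the principal $\ell\times\ell$ minors of $\Sigma^{1/2}(I+\epsilon C)\Sigma^{1/2}$. Differentiating in an eigenbasis of $\Sigma$ gives

$$\mathbf E\Delta_C=\ell!\,s_\ell(\sigma)\operatorname{Tr}(CY(\Sigma)),$$

and (6) follows.

Finally, let $y\in(0,1)^n$ have sum $\ell$. The function
$$\theta\mapsto\log s_\ell(e^{\theta_1},\dots,e^{\theta_n})-y^T\theta$$
is unchanged by adding a constant to all the $\theta_i$. It is at least $\max_{|S|=\ell}\sum_{i\in S}\theta_i-y^T\theta$, which is positively homogeneous and is positive for nonconstant $\theta$. Hence it has a minimizer. The stationarity condition is $y_i=\sigma_i\partial_i\log s_\ell(\sigma)$, with $\sigma_i=e^{\theta_i}$. ∎

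### A.3. Proof of Theorem 1

**Equality.** For $0<\epsilon<1$, the matrix $Y_\epsilon=(1-\epsilon)Y^\star+\epsilon(\ell/n)I$ has eigenvalues in $(0,1)$. Choose $\Sigma$ with $Y(\Sigma)=Y_\epsilon$, and let $V=\operatorname{range}Z$. The law of $V$ does not depend on the model. Since $L\subset V$, Proposition 2 gives

$$d^\star_{\ell+2}\ge\min_{(A,B)\in\mathcal U}\frac{\operatorname{Tr}(AY_\epsilon)}{\operatorname{Tr}(BY_\epsilon)}.$$

The right-hand side tends to $p^\star$ as $\epsilon\to0$. The saddle-point inequalities then follow from (2).

**Sharpness.** Write $\mathbb R^n=\mathbb R^{\ell-1}\oplus\mathbb R^m$, with $m\ge3$. For $0<\epsilon<1$, let $\mathcal U$ consist of the pairs

$$A=0\oplus(-I_m),\qquad B=\epsilon I_{\ell-1}\oplus B',\qquad B'\succeq\epsilon I,\quad\operatorname{Tr}B'=m.$$

Taking $Y=I_{\ell-1}\oplus(I_m/m)$ in (3) shows that
$$p^\star\ge\bar p=-\frac1{1+\epsilon(\ell-1)}\ge-1.$$

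Let $s$ be the trace of the lower block of $P_L$. Then $s\ge1$, with equality exactly when $L\supseteq\mathbb R^{\ell-1}$. At $B'=I$ the payoff is $-s/(\epsilon(\ell-s)+s)$, which strictly decreases in $s$. Hence $p^\star=\bar p$.

It also follows that a strategy guaranteeing $p^\star$ with $k=\ell+1$ must almost surely have $V=\mathbb R^{\ell-1}\oplus V'$, with $\dim V'=2$. Against such a strategy take $B'=\epsilon I+m(1-\epsilon)uu^T$, for a unit vector $u\in\mathbb R^m$. Then

$$F(V,A,B)\le-\frac1{\epsilon\ell+mz},\qquad z=\|P_{V'}u\|^2.$$

For uniform $u$, the variable $z$ has the $\mathrm{Beta}(1,(m-2)/2)$ law whatever $V'$ is, so $\mathbf E[1/z]=\infty$. Choose $\epsilon$ so that $\mathbf E[1/(\epsilon\ell+mz)]>1$. Some $u$ then holds the expected payoff below $-1$, and so $d_{\ell+1}^\star<p^\star$.

Replacing $A$ by $A+B/\epsilon\succeq0$ shifts all payoffs by the same constant.

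**Complex matrices.** The complex Wishart density contains $(\det W)^{\nu-\ell}$, so multiplication by $|\det X_S|^2$ raises $\nu$ by one. The proof of Proposition 2 therefore applies with $\ell+1$ columns and conjugate transposes. In the counterexample take $k=\ell$ and $m\ge2$. Now $V'$ is a complex line and $z\sim\mathrm{Beta}(1,m-1)$, so again $\mathbf E[1/z]=\infty$. ∎

### A.4. A differential identity

Both bounds in Theorem 2 come from second-order optimality conditions and the identity below. It is akin to the differential equations for hypergeometric functions of a matrix argument; see [9], which also contains the Wishart facts we use.

Let $G\in\mathbb R^{n\times k}$ be standard Gaussian, with $k<n$ and rows $g_i^T$. Put $M=GG^T$. Let $w(G)\ge0$ be integrable and depend only on $\operatorname{range}G$. For small symmetric $H$, define

$$\pi(H)=\mathbf E\,w\big((I+H)^{1/2}G\big).$$

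Write $\pi'[H]$ and $\pi''[H]$ for the first and second derivatives of $s\mapsto\pi(sH)$ at zero. Let $H_i=e_ie_i^T$ and $H_{ij}=e_ie_j^T+e_je_i^T$.

**Lemma 1.** *We have*

$$\pi'[H]=\tfrac12\mathbf E\big[w\operatorname{Tr}(H(M-kI))\big],$$

$$\pi''[H]=\tfrac14\mathbf E\Big[w\Big(\big(\operatorname{Tr}(H(M-kI))\big)^2-4\operatorname{Tr}(H^2M)+2k\operatorname{Tr}H^2\Big)\Big].\tag{9}$$

*Moreover, for every $i$,*

$$4\pi''[H_i]+\sum_{j\ne i}\pi''[H_{ij}]=-2(k+1)\,\pi'[H_i].\tag{10}$$

*Proof.* Write $G=UW^{1/2}$, where $W=G^TG$ is independent of $U$. Then $w$ is a function of $U$.

The logarithm of the likelihood ratio for column covariance $I+H$ is

$$\tfrac12\operatorname{Tr}(H(M-kI))+\tfrac k4\operatorname{Tr}H^2-\tfrac12\operatorname{Tr}(H^2M)+\cdots.$$

For small $H$, the ratio and its first two derivatives are bounded by a multiple of $e^{\operatorname{Tr}W/4}$. This bound is integrable and independent of $w$. We may therefore differentiate under the expectation, which gives the first two formulas.

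Put $\omega=\mathbf Ew$ and $m_i=\mathbf E[wM_{ii}]$. Since $\mathbf EW=nI$ and $\mathbf EW^2=n(n+k+1)I$, we have

$$\sum_jm_j=nk\omega,\qquad\sum_j\mathbf E[wM_{ij}^2]=(n+k+1)m_i.$$

By (9),

$$4\pi''[H_i]=\mathbf E[wM_{ii}^2]-(2k+4)m_i+(k^2+2k)\omega,$$

$$\pi''[H_{ij}]=\mathbf E[wM_{ij}^2]-m_i-m_j+k\omega.$$

The left-hand side of (10) thus equals $-(k+1)(m_i-k\omega)$, which is the right-hand side. ∎

### A.5. Proof of Theorem 2

The case $p^\star=0$ is trivial, so we rescale to make $p^\star=1$. Write the Gaussian vectors as the columns of $(Y^\star)^{1/2}G$. Multiply $A$ and $B$ on both sides by $(Y^\star)^{1/2}$, keeping their names. Then $A,B\succeq0$ and $\operatorname{Tr}A\ge\operatorname{Tr}B>0$. The payoff is almost surely at least

$$R(G;A,B)=\sup\Big\{\frac{x^TAx}{x^TBx}\ \Big|\ x\in\operatorname{range}G,\ x^TBx>0\Big\},$$

where an empty supremum is taken to be zero.

**The mean.** Let $c$ be the infimum of $\mathbf ER(G;A,B)$ over positive semidefinite pairs with unit traces. By homogeneity, it suffices to show that $c\ge c_k$.

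The function $R$ is a supremum of nonnegative lower semicontinuous functions of $(A,B)$. By Fatou's lemma the infimum is attained, and $0<c\le1$. Fix a minimizer, take $B=\operatorname{diag}(b)$, and put $a_i=A_{ii}$.

*Step 1: at most one index has $a_i>b_i$.* Apply Lemma 1 with $w=R(\,\cdot\,;A,B)$. Transforming $G$ is equivalent to applying a congruence to $A$ and $B$. Minimality therefore gives

$$\pi(H)\ge c\,\frac{1+\operatorname{Tr}(AH)}{1+\operatorname{Tr}(BH)},$$

with equality at $H=0$. Comparing derivatives,

$$\pi'[H_i]=c(a_i-b_i),\qquad\pi''[H_i]\ge-2cb_i(a_i-b_i),\qquad\pi''[H_{ij}]\ge0.$$

Now (10) gives $(a_i-b_i)(4b_i-k-1)\ge0$. So $a_i>b_i$ forces $a_i>b_i\ge(k+1)/4\ge1/2$, which can happen for only one index. Renumber so that $a_j\le b_j$ for all $j\ge2$.

*Step 2: one candidate vector suffices.* Take $x=Gg_1/\|g_1\|$. Its coordinates are independent, with $T=x_1^2\sim\chi_k^2$ and $x_j\sim\mathcal N(0,1)$ for $j\ge2$. Averaging over the signs of $x_2,\dots,x_n$ removes the off-diagonal entries of $A$.

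If $a=b$, we obtain $c\ge1\ge c_k$. Otherwise $b_1\ge1/2$, and

$$c-1\ge\sum_{j\ge2,\ b_j>0}(b_j-a_j)\,\mathbf E\,\frac{T-x_j^2}{x^TBx}.\tag{11}$$

Let $J$ index the negative expectations in this sum. We may assume that $J$ is nonempty. Put

$$\tau=\sum_{j\in J}b_j,\qquad \xi=\sum_{j\in J}b_jx_j^2,\qquad \zeta=\sum_{j\ge2,\ j\notin J}b_jx_j^2.$$

Since $0\le b_j-a_j\le b_j$, (11) implies

$$c-1\ge\mathbf E\,\frac{\tau T-\xi}{b_1T+\xi+\zeta}\ge\tau\,\mathbf E\,\frac{T-1}{b_1T+\tau+\zeta}.$$

The second step is Jensen's inequality: the fraction is convex in $\xi$, which has mean $\tau$ and is independent of $(T,\zeta)$.

For any $\theta>0$, taking $\beta=b_1/(b_1+\theta)$ gives

$$\theta\,\mathbf E\,\frac{T-1}{b_1T+\theta}=\mathbf E\phi_\beta(T)-1\ge c_k-1.$$

Apply this conditionally on $\zeta$, with $\theta=\tau+\zeta$. Since $c_k\le1$,

$$c-1\ge(c_k-1)\,\mathbf E\frac{\tau}{\tau+\zeta}\ge c_k-1.$$

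This proves (4).

We also record when $c_k=1$. For $k\ge3$, Jensen's inequality gives $\mathbf E\phi_\beta(T)\ge1/(\beta+(1-\beta)/(k-2))\ge1$. For $k\le2$ we have $c_k<1$, because $(1-\mathbf E\phi_\beta(T))/(1-\beta)\to\mathbf E[1/T]-1=\infty$ as $\beta\to1$.

**The tail.** Put $Q=A-tB$, with positive and negative parts $Q^+$ and $Q^-$. We have $\operatorname{Tr}Q^-\le t\operatorname{Tr}B$ and $\operatorname{Tr}Q\ge(1-t)\operatorname{Tr}B$. Together these give

$$\operatorname{Tr}Q^-\le t\operatorname{Tr}Q^+.\tag{12}$$

Conversely, any $Q$ satisfying (12) arises in this way, from $A=Q^+$ and $B=Q^-/t$.

If $Q=0$, the payoff is almost surely at least $t$. Otherwise, a payoff below $t$ implies $G^TQG\preceq0$. We therefore maximize $\mathbf{Prob}(G^TQG\preceq0)$ over nonzero $Q$ satisfying (12).

This probability is upper semicontinuous in $Q$, and we may normalize $\operatorname{Tr}Q^+=1$. So a maximizer exists, and the maximum is positive since $k<n$. Take the maximizer to be $Q=\operatorname{diag}(\lambda)$.

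*Step 1: $Q$ has only one positive eigenvalue.* Suppose that $\lambda_1,\lambda_2>0$, and let $w$ be the indicator of $G^TQG\preceq0$.

If $\operatorname{Tr}(H(tQ^+-Q^-))=0$, congruence by $(I+sH)^{1/2}$ preserves the difference between the traces of $Q^+$ and $Q^-/t$. The transformed matrix then still satisfies (12), so $\pi''[H]\le0$. This applies to every $H_{ij}$. By (10),

$$\pi''[H_i]\ge\frac{k+1}2u_i,\qquad u_i=\tfrac12\mathbf E[w(k-M_{ii})].\tag{13}$$

Let $i\in\{1,2\}$. Given the other rows, the set of $g_i$ for which $w=1$ is empty or is a centered, possibly degenerate, ellipsoid. The Gaussian integral of $k-\|g_i\|^2$ over such a set is nonnegative, as polar coordinates show. It is positive if the set has positive measure. Thus $u_1,u_2>0$ and $\mathbf E[w(M_{11}-k)M_{22}]\le0$.

It follows from this and the symmetric inequality that

$$q=\tfrac14\mathbf E[w(M_{11}-k)(M_{22}-k)]\le\tfrac k2\min\{u_1,u_2\}.$$

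The direction $H=\lambda_2H_1-\lambda_1H_2$ satisfies the trace condition. However, (9) and (13) give

$$\begin{aligned}\pi''[H]&=\lambda_2^2\pi''[H_1]+\lambda_1^2\pi''[H_2]-2\lambda_1\lambda_2q\\&\ge\min\{u_1,u_2\}\Big(\tfrac{k+1}2(\lambda_1^2+\lambda_2^2)-k\lambda_1\lambda_2\Big)>0,\end{aligned}$$

a contradiction.

*Step 2: equal negative eigenvalues are extremal.* We now have $Q=1\oplus(-D)$, with $D\succeq0$ diagonal and $\operatorname{Tr}D\le t$. Write the last $n-1$ rows of $G$ in polar form $UW^{1/2}$, and put $z=W^{-1/2}g_1$. The event becomes

$$zz^T\preceq U^TDU.$$

It says that $z$ lies in an ellipsoid whose volume is $\det(U^TDU)^{1/2}$ times that of the unit ball.

The vector $z$ is independent of $U$. Its density is proportional to $\mathbf E[(\det W)^{1/2}e^{-z^TWz/2}]$, which is radial and decreasing in $\|z\|$. Hence balls maximize its probability among sets of given volume, and $\psi(v)=\mathbf{Prob}(\|z\|^k\le v)$ is increasing and concave. Therefore

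$$\mathbf{Prob}(G^TQG\preceq0)\le\mathbf E\,\psi\big(\det(U^TDU)^{1/2}\big)\le\psi\Big(\big(\mathbf E\det(U^TDU)\big)^{1/2}\Big).$$

By Cauchy–Binet and Maclaurin's inequality,

$$\mathbf E\det(U^TDU)=\frac{s_k(D_{11},\dots,D_{n-1,n-1})}{\binom{n-1}k}\le\Big(\frac t{n-1}\Big)^k.$$

Since $(n-1)\|z\|^2=(n-1)g_1^TW^{-1}g_1$ has the law of $T_{k,n}$, the maximum is at most $\mathbf{Prob}(T_{k,n}<t)$. Equality holds for $D=tI/(n-1)$.

Padding $Q$ with zeros shows that this maximum is nondecreasing in $n$. Its limit is $\mathbf{Prob}(\chi_k^2<t)$, which completes the proof of (5).

**Sharpness.** Use the example of section 4.2, with $u$ uniform. By (7) and Fubini's theorem, every strategy has a model at which its mean is at most $\mathbf E\phi_\beta(T_{k,n})$. It also has a model at which its probability of falling below $t$ is at least $\mathbf{Prob}(\phi_\beta(T_{k,n})<t)$. For (4), let $n\to\infty$ and optimize over $\beta$. For (5), let $\beta\to0$. ∎

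### A.6. Proof of Theorem 3

A Smooth Label Cover instance consists of a regular graph, a set of $N$ labels, and a map $\rho_{ev}$ on the labels for each edge $e$ and each endpoint $v$. A labeling satisfies $e=(v,w)$ if $\rho_{ev}$ and $\rho_{ew}$ send the labels of $v$ and $w$ to the same value. We use the following result of [5], as stated in [1, Theorem 2.1].

*For all $\delta,\gamma>0$ there are constants $N=N(\delta,\gamma)$ and $\kappa=\kappa(\delta)$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\delta$ of the edges. This holds for instances with three properties:*

1. *Every fiber of every $\rho_{ev}$ has at most $\kappa$ elements.*
2. *For each $v$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\rho_{ev}(i)=\rho_{ev}(j)$.*
3. *Any fraction $\eta$ of the vertices spans at least a fraction $\eta^2/2$ of the edges.*

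**The instance.** Following [1], consider the families $x=(x_v)$, with $x_v\in\mathbb R^N$, such that

$$\sum_{i:\rho_{ev}(i)=j}x_v(i)=\sum_{i:\rho_{ew}(i)=j}x_w(i)\qquad\text{for all }e=(v,w)\text{ and }j.\tag{14}$$

Give this space the squared norm $\|x\|^2=\mathbf E_v\|x_v\|_2^2$, with $v$ uniform. Append $k+1$ free coordinates that contribute only to the norm, so that the dimension exceeds $k$.

Fix a rational $\beta\in(0,1)$ with $\mathbf E\phi_\beta(\chi_k^2)\le c_k+\epsilon/2$. For each vertex $v$ and each $\xi\in\{-1,1\}^N$, include the pair of quadratic forms

$$A(x)=(\xi^Tx_v)^2,\qquad B(x)=\beta A(x)+(1-\beta)\|x\|^2.$$

These can be written in a rational basis in polynomial time.

A satisfying labeling gives an $x$ whose blocks are coordinate vectors. Then $A(x)=B(x)=1$ throughout $\mathcal U$, so $d_k^\star\ge1$. From now on, suppose that every labeling satisfies less than a fraction $\delta$ of the edges.

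**Few blocks have a large coordinate.** We give the decoding argument of [1] in the form needed here. For small $\eta>0$, take $\delta=\eta^{10}/64$ and $\gamma=\eta^{10}/(1024\kappa^4)$. Let $\|x\|=1$. Call $v$ *heavy* if $\|x_v\|_\infty\ge\eta$ and $\|x_v\|_2\le1/\eta$.

Suppose that at least a fraction $\eta$ of the vertices are heavy. Each heavy $v$ has at most $16\kappa^2/\eta^4$ coordinates of magnitude at least $\eta/(4\kappa)$. By properties 2 and 3, at least a fraction $\eta^2/4$ of the edges join heavy vertices and have both maps injective on these coordinates.

On such an edge $(v,w)$, a coordinate of $x_v$ of magnitude at least $\eta$ gives a fiber sum of magnitude at least $3\eta/4$. By (14), the matching fiber at $w$ contains a coordinate of magnitude at least $\eta/2$.

Label each heavy vertex at random among its coordinates of magnitude at least $\eta/2$, of which there are at most $4/\eta^4$. The expected fraction of satisfied edges is at least $(\eta^2/4)(\eta^4/4)^2=\delta$, a contradiction.

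Together with Markov's inequality, this shows that $\|x_v\|_\infty<\eta$ for all but a fraction $\eta+\eta^2$ of the vertices.

**The payoff.** Let $V$ be any $k$-dimensional subspace. Let $X_v\in\mathbb R^{N\times k}$ hold the $v$-blocks of an orthonormal basis of $V$, and put $C_v=X_v^TX_v$. Then $\mathbf E_vC_v\preceq I$, and the payoff against the model $(v,\xi)$ is

$$\phi_\beta\big(\|X_v^T\xi\|^2\big)\le1/\beta.$$

For all but a fraction $k(\eta+\eta^2)$ of the vertices, every entry of $X_v$ has magnitude below $\eta$. The function $y\mapsto\phi_\beta(\|y\|^2)$ has bounded third derivatives. For these vertices, replacing the uniform signs $\xi$ by Gaussians one at a time (Lindeberg's method) changes the expected payoff by $O(\eta\operatorname{Tr}C_v)$. The constant depends only on $k$ and $\beta$.

With $g\sim\mathcal N(0,I_k)$, it follows that

$$\mathbf E_{v,\xi}\,\phi_\beta\big(\|X_v^T\xi\|^2\big)\le\mathbf E_{v,g}\,\phi_\beta(g^TC_vg)+O(\eta)\le\mathbf E\,\phi_\beta(\chi_k^2)+O(\eta).$$

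The last step uses the concavity and monotonicity of $\phi_\beta$. The bound holds for every $V$, and hence for every random $V$. Taking $\eta$ small gives $d_k^\star\le c_k+\epsilon$. ∎
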